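\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumptions}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}

\begin{document}

\title{\LARGE \bf Sharp Thresholds for Ratio Consensus under Delays\\ That Are Bounded on Average or Stationary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ratio consensus computes the exact average over a strongly connected digraph when the message delays have a uniform bound. We determine how far this requirement can be relaxed in two settings, for the unmodified protocol with fixed positive weights and no lost messages. First, suppose that the delays are bounded only on average. Then exact average consensus is reached if the largest delay up to time $k$ is $o(k^{2/3})$. On every strongly connected digraph with at least two nodes, and for every $\epsilon>0$, it can fail when this delay is eventually below $\epsilon k^{2/3}$. Second, suppose that the delays form a stationary process with arbitrary dependence. Then a delay tail $o(1/t)$ guarantees almost sure convergence, even when the mean delay is infinite, whereas a tail $O(1/t)$ does not. We also treat changing topologies with positive weights bounded away from zero. If the delays and the $\sigma$th power of the connectivity time are both bounded on average, the sharp growth exponent is $(2\sigma+1)/(3\sigma+2)$.
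\end{abstract}

\section{INTRODUCTION}

Many tasks in networked estimation, control and optimization require the nodes of a network to learn the average of their initial values. Over one-way links, a standard solution is \emph{ratio consensus}, also called push-sum \cite{Kempe,DGH,Benezit}. Each node splits two numbers among itself and its out-neighbors, adds up the shares that reach it, and outputs the ratio of the two sums.

Hadjicostis and Charalambous \cite[Theorem~2]{HC} proved that the ratios still converge to the exact average when messages suffer arbitrary delays with a uniform bound. They also extended this to changing topologies that are jointly strongly connected over intervals of bounded length. Their analysis adds a virtual node for each node and each possible delay. It rests on a lower bound for the entries of matrix products that is exponentially small in the largest delay. One late message is thus charged as heavily as a network in which every message is late.

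Later work obtained geometric rates under bounded delays and asynchrony \cite{Assran,Tian}, and under retransmissions with a finite limit \cite{HARQ}. The closest deterministic results without a uniform bound concern connectivity. Olshevsky, Paschalidis and Spiridonoff \cite{OPS} allow intercommunication intervals that grow logarithmically, for push-sum and for its running-sum variant. Rezaienia \emph{et al.} \cite{RGLT} require the divergence of a series whose terms are exponentially small in these intervals. In the random setting, B\'en\'ezit \emph{et al.} \cite{Benezit}, Gerencs\'er and Gerencs\'er \cite{GG}, and Gerencs\'er and Szemer\'edi \cite{GS} treat stationary ergodic products of matrices of a fixed finite size. This covers one buffer per link, but not an unbounded number of separately delayed messages. Different protocols can tolerate arbitrary delays \cite{Topley}; our subject is the protocol of \cite{HC} itself.

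In this paper we analyze that protocol through the \emph{backlog}, the number of messages in transit. Its time average measures the average delay. For a fixed strongly connected digraph with fixed positive weights and no lost messages, we prove the following.
\begin{itemize}
\item If the average backlog is bounded, delays may grow as $o(k^{2/3})$. This order is optimal for every such digraph and every such choice of weights (Theorem~\ref{th:main}).
\item If delays are at most $T$ and the average backlog is at most $A$, where $A$ lies between a constant and $T$, the worst-case time to reduce the error by a factor of four is $e^{\Theta(A)}T^{3/2}$ (Theorem~\ref{th:time}).
\item For stationary delays, a tail $o(1/t)$ suffices, with no independence or ergodicity assumption, and a tail $O(1/t)$ does not (Theorem~\ref{th:stat}).
\end{itemize}
Theorem~\ref{th:switch} extends the analysis to topologies whose connectivity time is controlled only on average. The idea of replacing the largest delay by the average one is familiar from asynchronous stochastic gradient methods \cite{Cohen,Koloskova}. The difficulty here is that the denominators can be arbitrarily small, so that an old message of negligible weight can determine the output of a node.

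Section~\ref{s:prelim} fixes notation, and Section~\ref{s:model} describes the delay and switching models. Section~\ref{s:delays} treats fixed digraphs and Section~\ref{s:switch} changing ones. Section~\ref{s:concl} concludes.

\section{NOTATION AND PRELIMINARIES}\label{s:prelim}

\subsection{Notation}

The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ without self-loops, with $\mathcal V=\{v_1,\dots,v_n\}$ and $n\ge2$. A link $(v_j,v_i)\in\mathcal E$ carries messages from $v_i$ to $v_j$. The out-degree of $v_j$ is $\mathcal D_j^+$, and $\mathbf 1$ is the all-ones vector. Time intervals consist of integers. ``Stationary'' means strictly stationary.

\subsection{Ratio Consensus}

Let $P=[p_{ji}]$ be column stochastic and positive exactly on the diagonal and on $\mathcal E$. For example, $v_j$ may use $1/(1+\mathcal D_j^+)$ for itself and for each out-going link. Without delays, the nodes run $y[k+1]=Py[k]$ and $z[k+1]=Pz[k]$ from $y[0]=y_0$ and $z[0]=\mathbf 1$. Put
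\[
\mu_j[k]=\frac{y_j[k]}{z_j[k]},\qquad \mu^*=\frac1n\sum_{i}y_0(i).
\]
We say that \emph{average consensus is reached} if $\mu_j[k]\to\mu^*$ for all $j$.

\subsection{Contraction by Column Stochastic Matrices}

We use Doeblin's classical estimate; see, e.g., \cite{Seneta}.

\begin{lem}\label{l:doeblin}
Let $W$ be a column stochastic matrix, possibly rectangular, with a row whose entries are all at least $\phi$. If $\mathbf 1^Tw=0$, then $\|Ww\|_1\le(1-\phi)\|w\|_1$.
\end{lem}
\begin{proof}
Subtracting $\phi$ from each entry of that row does not change $Ww$. It leaves a nonnegative matrix with column sums $1-\phi$.
\end{proof}

\section{Modeling Delays and Switching}\label{s:model}

\subsection{Modeling Delays}

At time $k$, node $v_i$ sends the message $(p_{ji}y_i[k],p_{ji}z_i[k])$ to each out-neighbor $v_j$. The message suffers an integer delay $\tau_{ji}[k]\ge0$. As in \cite{HC}, both $x=y$ and $x=z$ obey
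\begin{equation}\label{eq:protocol}
x_j[k+1]=p_{jj}x_j[k]+\sum_{i:(v_j,v_i)\in\mathcal E}\ \sum_{s\ge0:\ s+\tau_{ji}[s]=k}p_{ji}x_i[s].
\end{equation}
Messages may overtake each other, and the nodes know nothing about the delays.

A message sent at time $s$ with delay $\tau$ \emph{lands} at time $s+\tau+1$, when it first appears in the state of the receiver. It is \emph{in transit} at the times $k\in(s,s+\tau]$. The \emph{backlog} $Q[k]$ is the number of messages in transit at time $k$. For $L\ge1$, let $\bar\tau[L]$ be the maximum of $1$ and the delays of all messages sent before time $L$, and let
\begin{equation}\label{eq:little}
\bar Q[L]=\frac1L\sum_{k=1}^LQ[k]=\frac1L\sum_{s=0}^{L-1}\ \sum_{(v_j,v_i)\in\mathcal E}\min\{\tau_{ji}[s],L-s\}.
\end{equation}
The second equality is the double counting behind Little's law \cite{Little}. It shows that $\bar Q[L]$ is at most $|\mathcal E|$ times the average delay of the messages sent before time $L$.

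\subsection{Modeling Switching}

When the topology changes, the digraph $\mathcal G[k]=(\mathcal V,\mathcal E[k])$ and the matrix $P[k]$ determine what each node keeps and sends at time $k$. A message that has been sent is delivered even if its link later disappears. We put $\tau_{ji}[k]=0$ for absent links.

The \emph{connectivity time} $b[k]$ is the least $b\in[1,k]$ such that the union of $\mathcal G[k-b],\dots,\mathcal G[k-1]$ is strongly connected. If there is no such $b$, we put $b[k]=k$. The connectivity assumption of \cite{HC} amounts to $\sup_kb[k]<\infty$.

\section{Handling Unbounded Delays in a Digraph}\label{s:delays}

\begin{assum}
In this section the topology is fixed, and we refer to the following conditions.
\begin{enumerate}
\item[(A1)] $\mathcal G$ is strongly connected, and $P$ is column stochastic and positive exactly on the diagonal and on $\mathcal E$.
\item[(A2)] Every delay is finite.
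\item[(A3)] The delays are bounded on average: $\sup_L\bar Q[L]<\infty$.
\end{enumerate}
\end{assum}
Let $a$ be the smallest positive entry of $P$, and let $\rho=1-a$. Every node has an out-neighbor, so $a\le p_{jj}\le\rho$.

\begin{theorem}\label{th:main}
Assume (A1).
\begin{enumerate}
\item[(i)] If (A2) and (A3) hold and
\begin{equation}\label{eq:twothirds}
\liminf_{L\to\infty}\ \bar\tau[L]/L^{2/3}=0,
\end{equation}
then \eqref{eq:protocol} reaches average consensus for every $y_0$.
\item[(ii)] For every nonconstant $y_0$ and every $\epsilon>0$, there are delays that satisfy (A2), (A3) and $\limsup_L\bar\tau[L]/L^{2/3}\le\epsilon$, for which average consensus is not reached.
\end{enumerate}
\end{theorem}

Uniformly bounded delays satisfy the hypotheses of (i), so \cite[Theorem~2]{HC} is a special case. For bounded delays we also determine the convergence time. Let $K(T,A)$ be the least $K$ such that
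\[
\max_j|\mu_j[k]-\mu^*|\le\tfrac14\max_j|y_0(j)-\mu^*|
\]
for all $k\ge K$, all $y_0$, and all delays that are at most $T$ and satisfy $\sup_L\bar Q[L]\le A$.

\begin{theorem}\label{th:time}
Assume (A1). There are positive constants $c,C,A_0$, depending only on $P$, such that for all integers $T\ge A\ge A_0$,
\[
e^{cA}\,T^{3/2}\le K(T,A)\le e^{CA}\,T^{3/2}.
\]
\end{theorem}

We first develop the estimates needed for the proofs, assuming (A1) and (A2).

\subsection{The Augmented Digraph}

No fixed number of virtual nodes can represent all our delay patterns, so we unroll time. A \emph{site} is a pair $u=(j,k)$, and its time is $t(u)=k$. From $(i,k)$ we draw a \emph{waiting arc} of weight $p_{ii}$ to $(i,k+1)$. For each out-neighbor $v_j$ of $v_i$ we also draw a \emph{message arc} of weight $p_{ji}$ to $(j,k+\tau_{ji}[k]+1)$.

The weights $p(u,u')$ of the arcs leaving $u$ sum to one and define a random walk. Let $\Phi(u,u')$ be the probability that the walk started at $u$ visits $u'$, with $\Phi(u,u)=1$. Write $y(u),z(u),\mu(u)$ for the values of node $v_j$ at time $k$. Iterating \eqref{eq:protocol} gives
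\begin{equation}\label{eq:rep}
z(u)=\sum_i\Phi((i,0),u),\qquad y(u)=\sum_iy_0(i)\,\Phi((i,0),u).
\end{equation}

The \emph{carriers} at time $k$ are the $n$ nodes and the $Q[k]$ messages in transit. Each holds a pair $(y,z)$ with $z>0$, and the $z$-values sum to $n$. Let $w[k]$ be the vector of the values $y-\mu^*z$ of the carriers, and let $\Delta[k]$ be the maximum of $|y/z-\mu^*|$ over the carriers. We use three facts.
\begin{itemize}
\item Carrier values evolve by column stochastic matrices. Hence $\mathbf 1^Tw[k]=0$, and $\|w[k]\|_1$ is nonincreasing. Also $\|w[k]\|_1\le n\Delta[k]$.
\item Each new ratio is a convex combination of earlier ones, so $\Delta[k]$ is nonincreasing.
\item A message keeps the ratio that its sender had, and it eventually lands. Hence average consensus is reached if and only if $\Delta[k]\to0$.
\end{itemize}

The next two lemmas bound $\Phi$ from below in terms of the backlog alone.

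\begin{lem}\label{l:hit}
If $t(u)\le k$, then $\sum_j\Phi(u,(j,k))\ge a^{Q[k]}$.
\end{lem}
\begin{proof}
Let $F_s$ be the minimum of the left side over the sites with $s\le t(u)\le k$, so that $F_k=1$. Let $s<k$. If no message sent at time $s$ is in transit at time $k$, all arcs leaving time $s$ end at times in $[s+1,k]$, and $F_s=F_{s+1}$. Otherwise the waiting arcs give $F_s\ge aF_{s+1}$. The second case occurs for at most $Q[k]$ values of $s$.
\end{proof}

The \emph{load} of a time interval is the sum of $Q[k]$ over it. For integers $s\ge0$ and $h\ge1$, call the window $(s,s+nh]$ \emph{light} if its load is less than $h^2/2$.

\begin{lem}\label{l:light}
If $(s,s+nh]$ is light, then $\Phi(u,(j,s+nh))\ge a^{(n+1)h}$ for all $j$ and all sites $u$ with $t(u)\le s$. In particular, $z_j[s+nh]\ge na^{(n+1)h}$.
\end{lem}
\begin{proof}
Some $k_0\in(s,s+h]$ has $Q[k_0]\le h$. By Lemma~\ref{l:hit}, the walk from $u$ visits a site of time $k_0$ with probability at least $a^h$. Fix such a site $(i,k_0)$. For $t\ge k_0$, let $\mathcal S_t$ be the set of nodes $v_l$ such that $(l,t)$ is reachable from $(i,k_0)$. These sets are nonempty and nondecreasing in $t$.

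Suppose that $\mathcal S_{t+h}=\mathcal S_t\ne\mathcal V$ for some $t\in\{s+h,s+2h,\dots,s+(n-1)h\}$. Some link leaves $\mathcal S_t$, and none of the messages sent on it during $[t,t+h)$ lands by time $t+h$. Thus $Q[t+r]\ge r$ for $r=1,\dots,h$, which contradicts lightness.

The set therefore grows in each of these $n-1$ stages until it equals $\mathcal V$. So there is a path from $(i,k_0)$ to $(j,s+nh)$. It has at most $nh$ arcs, and the walk follows it with probability at least $a^{nh}$. The bound on $z_j$ follows from \eqref{eq:rep}.
\end{proof}

\begin{exam}
Take two nodes with all weights equal to $1/2$. On one link, delay every $T$th message by $T$ steps, and delay nothing else. Then $Q[k]\le1$, so every window with $h=5$ is light and $z_j[k]\ge2^{-14}$ for $k\ge10$. This bound does not depend on $T$.
\end{exam}

\begin{prop}\label{p:rate}
There is a constant $C$, depending only on $n$ and $a$, with the following property. If $A\ge1$, $\bar Q[L]\le A$ and $\bar\tau[L]\le T$, then
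\begin{equation}\label{eq:rate}
\Delta[L]\le\Delta[0]\exp\Big(CA\sqrt T-e^{-CA}\,\frac LT\Big).
\end{equation}
\end{prop}

\begin{proof}
As is usual for push-sum (see, e.g., \cite{HC,RGLT}), we compare the decay of $w$ with a lower bound on $z$. Here it is enough to bound $z$ on one well-chosen interval.

Let $h=\lceil16nA\rceil$, let $U$ be the least multiple of $nh$ with $U\ge T$, and let $H=\lceil4\sqrt{AU}\rceil$. Then
\begin{equation}\label{eq:choices}
8Anh\le h^2/2,\qquad 8AU\le H^2/2,\qquad nH\le U.
\end{equation}
The last inequality holds because $U\ge16n^2A$ and $U/n$ is an integer. Moreover,
\begin{equation}\label{eq:sizes}
h\le17nA,\qquad U\le34n^2AT,\qquad H\le25nA\sqrt T.
\end{equation}
If $L<2U$, the exponent in \eqref{eq:rate} is nonnegative for large $C$, and there is nothing to prove. Otherwise, put $N=\lfloor L/(2U)\rfloor$ and divide $(0,2UN]$ into $N$ blocks of length $2U$. Call a block \emph{quiet} if its load is less than $8AU$. The total load is at most $AL<4AUN$, so more than $N/2$ blocks are quiet.

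\emph{(i) Contraction in each quiet block.} Let $(s,s+2U]$ be quiet. Its second half consists of $U/(nh)$ windows of length $nh$. One of them has load less than $8Anh$, and so is light. Every message in transit at time $s$ lands by time $s+U$. By Lemma~\ref{l:light}, each carrier at time $s$ therefore passes a fraction at least $\phi=a^{(n+1)h}$ of its value to node $v_1$ at the end of that window. Lemma~\ref{l:doeblin} gives
\[
\|w[s+2U]\|_1\le(1-\phi)\|w[s]\|_1 .
\]

\emph{(ii) Ratios in the last quiet block.} Now let $(s,s+2U]$ be the last quiet block. By (i), $\|w[s]\|_1\le n\Delta[0]e^{-\phi(N/2-1)}$. For each $k\in[s+U,s+2U]$, the window $(k-nH,k]$ lies in this block and is light, by \eqref{eq:choices}. Thus $z_j[k]\ge na^{(n+1)H}$. Since $N/2>L/(8U)$, we obtain
\begin{equation}\label{eq:core}
|\mu_j[k]-\mu^*|\le\Delta[0]\,a^{-(n+1)H}\exp\Big(1-\frac{\phi L}{8U}\Big)
\end{equation}
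for all $j$ and all these $k$. Every message in transit at time $s+2U$ was sent at one of these times. So the right side of \eqref{eq:core} bounds $\Delta[s+2U]$, and hence $\Delta[L]$. Substituting \eqref{eq:sizes} gives \eqref{eq:rate}.
\end{proof}

\subsection{Convergence and Sharpness}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Apply Proposition~\ref{p:rate} with a fixed $A$ and $T=\bar\tau[L]$, along a sequence on which $T^{3/2}/L\to0$. Then $L/T\to\infty$ and $\sqrt T=o(L/T)$, so $\Delta[L]\to0$ along the sequence. Since $\Delta$ is nonincreasing, it tends to zero.

(ii) We relay one initial value through the network, and let each relay node become almost empty just before the value arrives. Choose an infinite directed walk $v_{j_0},v_{j_1},\dots$ in $\mathcal G$ with $|y_0(j_0)-\mu^*|=\Delta[0]>0$. Choose an integer $\beta\ge1$ with $n\rho^\beta\le a/8$, and a number $\eta>0$. For $r\ge1$ put
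\begin{equation}\label{eq:times}
R_r=\beta r,\qquad t_r=t_{r-1}+R_r+1+\lceil\eta r^2\rceil,\qquad t_0=0 .
\end{equation}
The messages sent during \emph{round} $r$, the interval $[t_{r-1},t_r)$, are treated as follows.
\begin{itemize}
\item The \emph{relay message}, sent from $v_{j_{r-1}}$ to $v_{j_r}$ at time $t_{r-1}$, lands at time $t_r$.
\item Messages sent to $v_{j_r}$ during $[t_r-R_r,t_r)$ are \emph{held}, and land at time $t_r+1$.
\item All other messages have zero delay.
\end{itemize}
Only the relay message lands at $v_{j_r}$ during $(t_r-R_r,t_r]$. With $u_r=(j_r,t_r)$, this gives
\[
z(u_r)=p_{j_rj_{r-1}}\,z(u_{r-1})+p_{j_rj_r}^{R_r}\,z_{j_r}[t_r-R_r],
\]
and the same identity holds for $y$. The first term is at least $a^r$, by induction. The second is at most $n\rho^{\beta r}\le(a/8)^r$. Any two ratios differ by at most $2\Delta[0]$, so $|\mu(u_r)-\mu(u_{r-1})|\le2\Delta[0]\,8^{-r}$. Summing over the rounds, we get $|\mu(u_r)-\mu^*|\ge\frac57\Delta[0]$ for all $r$. Average consensus is not reached.

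It remains to check the delays. At most one relay message is in transit at any time, and the held messages of round $r$ have total delay at most $nR_r^2$. For $L\in(t_{r-1},t_r]$ we thus have
\[
\bar Q[L]\le1+n\beta^2r^3/L,\qquad\bar\tau[L]\le t_r-t_{r-1}.
\]
Since $t_r\sim\eta r^3/3$, condition (A3) holds and $\limsup_L\bar\tau[L]/L^{2/3}\le(9\eta)^{1/3}$. Take $\eta=\epsilon^3/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
By Proposition~\ref{p:rate}, $\Delta[L]\le\Delta[0]/4$ once $L\ge e^{CA}T(CA\sqrt T+\ln4)$. Enlarging $C$ gives the upper bound.

For the lower bound we relay bundles of messages. Let $m=|\mathcal E|$, $\ell=\lfloor A/(16m)\rfloor$ and $R=\lfloor\sqrt{\ell T}\rfloor$. If $A_0\ge16m$, then $1\le\ell\le R\le T/4$. Use the following delays.
\begin{itemize}
\item For $r\ge0$, messages sent during $[rT,rT+\ell)$ land at time $(r+1)T$. As an exception, when $r=0$ those not sent by $v_1$ land at time $\ell$.
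\item For $r\ge1$, messages sent during $[rT-R,rT)$ land at time $rT+\ell$.
\item All other messages have zero delay.
\end{itemize}
No delay exceeds $T$. At most $m\ell$ messages of the first kind are in transit at once. For each $r\ge1$, those of the second kind have total delay at most $2mR^2\le2m\ell T$ and are sent after time $rT/2$. Thus at most $2L/T$ values of $r$ contribute to \eqref{eq:little}, and $\bar Q[L]\le5m\ell\le A$ for all $L$.

Take $y_0=(1,0,\dots,0)^T$, so that $y$ and $z-y$ are nonnegative. Put $Y_r=\sum_jy_j[rT]$ and $X_r=\sum_j(z_j[rT]-y_j[rT])$. No message lands during $(rT,rT+\ell)$. So during $[rT,rT+\ell)$ each node sends a fraction between $1-\rho^\ell$ and $1$ of what it held at time $rT$. Apart from this bundle, the nodes hold a total $z$-value of at most $n\rho^R$ at time $(r+1)T$. The first bundle comes from $v_1$ alone and has $z=y$. For $r\ge1$ it follows that
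\[
Y_r\ge(1-\rho^\ell)^r\ge e^{-r\rho^\ell/a},\qquad X_r\le rn\rho^R .
\]
Choose $c_1>0$ such that $c_1/a\le\frac14\ln(1/\rho)$ and $c_1n\sup_{x\ge0}x\rho^{x/2}\le\frac14$. Let $r=\lfloor c_1R\rho^{-\ell/4}\rfloor$, which is at least $1$ if $A_0$ is large. Using $\ell\le R$, we get $Y_r\ge\rho^{R/4}$ and $X_r\le\frac14\rho^{R/4}$.

Hence some node has ratio at least $4/5$ at time $rT$, while $\mu^*\le1/2$ and $\Delta[0]<1$. Therefore $K(T,A)>rT\ge\frac{c_1}4\rho^{-\ell/4}T^{3/2}$. This is at least $e^{cA}T^{3/2}$ for small $c$ and large $A_0$.
\end{proof}

\begin{remark}
Suppose that every link delivers its messages in order. A message sent at time $k$ with delay $\tau$ then forces $Q[k+r]\ge r$ for $r\le\tau$. Under (A3) this gives $\tau^2=O(k+\tau)$, so $\tau=O(\sqrt k)$. For such links, (A1)--(A3) alone imply average consensus.
\end{remark}

\begin{remark}
Condition (A3) cannot be dropped from Theorem~\ref{th:main}(i): taking $\eta=0$ in \eqref{eq:times} gives a failure with $\bar\tau[L]=O(\sqrt L)$. It can, however, be relaxed. By \eqref{eq:rate}, for each $\theta<2/3$ there is $c>0$ such that average consensus is reached if $\bar\tau[L]=O(L^\theta)$ and $\bar Q[L]\le c\ln L$ for large $L$. This includes all delays that grow like a small multiple of $\ln k$, the analogue for delays of the condition in \cite{OPS}.
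\end{remark}

\subsection{Stationary Delays}

Now let the vectors $(\tau_{ji}[k])_{(v_j,v_i)\in\mathcal E}$, $k\ge0$, form a stationary process with finite values. Define the truncated mean
\[
M(L)=\sum_{(v_j,v_i)\in\mathcal E}\mathbb E\min\{\tau_{ji}[0],L\}=\sum_{(v_j,v_i)\in\mathcal E}\ \sum_{t=1}^L\Pr(\tau_{ji}[0]\ge t).
\]
By stationarity, $\mathbb EQ[k]=M(k)\le M(L)$ for $k\le L$.

\begin{theorem}\label{th:stat}
Assume (A1).
\begin{enumerate}
\item[(i)] If the delays are stationary and $\liminf_LM(L)/\ln L=0$, then almost surely average consensus is reached for every $y_0$. This holds in particular if $\Pr(\tau_{ji}[0]>t)=o(1/t)$ on every link, and hence if the mean delays are finite.
\item[(ii)] For every nonconstant $y_0$ there are stationary ergodic delays, with $\Pr(\tau_{ji}[0]>t)=O(1/t)$ on every link, for which average consensus fails with positive probability.
\end{enumerate}
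\end{theorem}

The delays in (i) may violate both (A3) and \eqref{eq:twothirds}, so a different argument is needed. Ours adapts the entropy method for harmonic functions \cite{KV,BDKY}. For $\delta>0$, call a site $u$ \emph{$\delta$-uneven} if it has an arc to a site $u'$ such that $\Phi(u',u'')>(1+\delta)\Phi(u,u'')$ for infinitely many sites $u''$. The following estimate is deterministic.

\begin{prop}\label{p:uneven}
There is a constant $C_\delta$, depending only on $n$, $a$ and $\delta$, such that for every $L\ge1$,
\[
\sum_{u\ \delta\text{-uneven},\ t(u)<L}z(u)\le C_\delta\,(1+Q[L])\Big(1+\sqrt{L\bar Q[L]}\Big).
\]
\end{prop}

\begin{proof}
Let $\mathcal X$ be the set of sites of time at least $L$ that receive an arc from a site of time less than $L$. Then $|\mathcal X|\le n+Q[L]$. Let $x\in\mathcal X$, and let $u$ satisfy $t(u)<L$ or $u\in\mathcal X$. Define $f_x(u)$ as the probability that $x$ is the first site of time at least $L$ visited by the walk from $u$. For $t(u'')\ge L$ we have
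\[
\Phi(u,u'')=\sum_{x\in\mathcal X}f_x(u)\Phi(x,u'').
\]
So each $\delta$-uneven site $u$ with $t(u)<L$ has an arc $u\to u'$ and an $x\in\mathcal X$ with
\begin{equation}\label{eq:witness}
f_x(u')>(1+\delta)f_x(u).
\end{equation}
We fix $x$, write $f=f_x$, and bound the sum of $z(u)$ over the sites that satisfy \eqref{eq:witness}.

\emph{(i) Positive values of $f$ are not too small.} Let $H=\lfloor(2L\bar Q[L])^{1/2}\rfloor+1$. Every window of length $nH$ in $(0,L]$ is light. Hence every positive value of $\Phi$ between two sites of time less than $L$ is at least $a^{(n+1)H}$. Indeed, Lemma~\ref{l:light} applies if their times differ by at least $nH$; otherwise a path between them has fewer than $nH$ arcs. Allowing for the last arc into $x$, every positive value of $f$ is at least $\nu=a^{(n+1)H+1}$.

\emph{(ii) Each site satisfying \eqref{eq:witness} has a definite Jensen gap.} Put $g=\ln(f+\nu)$. For $t(u)<L$ and an arc $u\to u'$, let $\xi(u,u')=(f(u')-f(u))/(f(u)+\nu)$. Since $f(u)=\sum_{u'}p(u,u')f(u')$, these numbers have weighted mean zero. Therefore
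\[
D(u):=g(u)-\sum_{u'}p(u,u')g(u')=\sum_{u'}p(u,u')\big[\xi(u,u')-\ln(1+\xi(u,u'))\big],
\]
and every term of the last sum is nonnegative. Under \eqref{eq:witness} we have $f(u)\ge af(u')>0$. Hence $f(u)\ge\nu$ and $\xi(u,u')\ge\delta/2$, so that $D(u)\ge c_\delta:=a[\delta/2-\ln(1+\delta/2)]>0$.

\emph{(iii) The gaps telescope.} We have $z=1$ at time zero, and $z(u')=\sum_uz(u)p(u,u')$ at later times. Thus
\[
\sum_{t(u)<L}z(u)D(u)=\sum_ig((i,0))-\sum_{t(u)<L\le t(u')}z(u)p(u,u')g(u')\le n\ln\frac{1+\nu}{\nu},
\]
because the coefficients $z(u)p(u,u')$ in the last sum add up to $n$.

The sites satisfying \eqref{eq:witness} therefore have total $z$-value at most $nc_\delta^{-1}\ln(2/\nu)=O(H)$. Summing over $x\in\mathcal X$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stat}(i)]
We first show that there are no uneven sites. Fix $i$ and $\delta$. Whether $(i,k)$ is $\delta$-uneven is a fixed measurable function of the delays from time $k$ on. So this event has a probability $\pi$ that does not depend on $k$.

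Let $L\to\infty$ along a sequence with $M(L)=o(\ln L)$. Put $\gamma=1/4$ and
\[
h=\Big\lfloor\frac{\gamma\ln L}{(n+1)\ln(1/a)}\Big\rfloor .
\]
By Lemma~\ref{l:light} and Markov's inequality,
\begin{equation}\label{eq:ztypical}
\max_{nh\le k<L}\Pr(z_i[k]<L^{-\gamma})\le\frac{nhM(L)}{h^2/2}\to0 .
\end{equation}
Let $J_L$ count the times $k<L$ for which $(i,k)$ is $\delta$-uneven and $z_i[k]\ge L^{-\gamma}$. Then $\mathbb EJ_L/L\to\pi$. On the other hand, $Q[L]$ and $\bar Q[L]$ are at most $\ln^2L$ with probability tending to one. On that event, Proposition~\ref{p:uneven} gives $J_L=O(L^{\gamma+1/2}\ln^3L)=o(L)$. Since $J_L\le L$ always, $\pi=0$. Taking a countable union, almost surely no site is $\delta$-uneven for any $\delta>0$.

Fix such a realization and any sequence of sites $u_r$ with $t(u_r)\to\infty$. Consider the Martin kernels $\psi_r(u)=\Phi(u,u_r)/z(u_r)$. By \eqref{eq:rep} and the waiting arcs, $\psi_r(u)\le a^{-t(u)}$. A subsequence therefore converges pointwise to a function $\psi$ with
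\[
\psi(u)=\sum_{u'}p(u,u')\psi(u'),\qquad\sum_i\psi((i,0))=1 .
\]
As no site is uneven, $\psi(u')\le\psi(u)$ on every arc $u\to u'$. The first identity then forces equality on every arc. The augmented digraph is connected when directions are ignored, so $\psi\equiv1/n$. By \eqref{eq:rep}, $\mu(u_r)=\sum_iy_0(i)\psi_r((i,0))\to\mu^*$ along the subsequence. Since the sequence $u_r$ was arbitrary, average consensus is reached.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stat}(ii)]
We give the sites two colors, in such a way that the walk is unlikely ever to change color.

\emph{Construction.} Choose $\ell$ so large that $\lambda=\rho^\ell/(1-\rho^\ell)\le1/(2n)$. Divide time into \emph{slots} of $\ell$ steps, with a uniformly random offset. Independently, label the slots by the following Markov chain on pairs $(c,r)$, where $c\in\{0,1\}$ and the \emph{level} $r$ is a positive integer. From $(c,r)$ with $r\ge2$ the chain moves to $(c,r-1)$. From $(c,1)$ it starts a new \emph{run} at $(c',r')$ with probability $2^{-r'-1}$. Start the chain from its invariant law, which gives probability $2^{-r-1}$ to $(c,r)$.

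Choose $j_0$ with $|y_0(j_0)-\mu^*|=\Delta[0]$. If time $k$ lies in a slot labeled $(c,r)$, give the site $(j,k)$ the color $c$ when $j=j_0$, and the color $1-c$ otherwise. A message sent to $v_j$ from a site $u$ of level $r$ lands at the beginning of the first later slot of level $r+1$ in which $v_j$ has the color of $u$.

The label and the position within the slot together form an irreducible positive recurrent chain in equilibrium. The delays at time $k$ are a fixed function of its trajectory from time $k$ on. They are therefore finite almost surely, stationary and ergodic.

\emph{Tail of the delays.} Let $r_0$ be the level at time zero, and let $r_1,r_2,\dots$ be the lengths, in slots, of the subsequent runs. These variables are independent, each with mean $2$ and variance $2$. Given the label at time zero, each new run independently contains the label required by a given message with probability $2^{-r_0-1}$. If run number $N$ is the first to do so, the delay is at most $\ell(r_0+\dots+r_N)$. For integers $t\ge2$,
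\[
\Pr(\tau_{ji}[0]>4\ell t)\le\sum_{r\ge1}2^{-r}\big(1-2^{-r-1}\big)^t+\Pr(r_0+\dots+r_t>4t).
\]
The sum is at most $\sum_r2^{-r}\exp(-t2^{-r-1})=O(1/t)$. The last probability is $O(1/t)$ by Chebyshev's inequality.

\emph{Failure of consensus.} With probability $1/\ell$, a slot begins at time zero. Fix such a realization, and observe the walk from $(i,0)$ at the beginnings of the slots it visits. In each such slot it takes a message arc with probability at least $1-\rho^\ell$. This keeps its color and raises its level by one. Otherwise it waits through the slot. If the level was at least $2$, waiting keeps its color and lowers its level by one. If the level was $1$, we stop observing and declare the level to be $0$.

Since $\lambda<1$ and $(1-\rho^\ell)\lambda+\rho^\ell/\lambda=1$, the process $\lambda^{\text{level}}$ is a supermartingale. Its initial value is at most $\lambda$. So the walk reaches level $0$ with probability at most $\lambda$, and otherwise it never changes color.

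Give each message the color of the site that sent it. Sum the entries of $w[k]$ over the carriers that have the color of $(j_0,0)$. The result is $\sum_i(y_0(i)-\mu^*)\pi_i$, where $\pi_i$ is the probability that the walk from $(i,0)$ is on such a carrier at time $k$. We have $\pi_{j_0}\ge1-\lambda$, and $\pi_i\le\lambda$ for $i\ne j_0$. Hence
\[
n\Delta[k]\ge\|w[k]\|_1\ge(1-n\lambda)\Delta[0]\ge\Delta[0]/2
\]
for all $k$, and average consensus is not reached.
\end{proof}

\section{Handling Changing Interconnections}\label{s:switch}

\begin{assum}
We now allow the topology to change, under the following conditions.
\begin{enumerate}
\item[(B1)] Each $P[k]$ is column stochastic and positive exactly on the diagonal and on $\mathcal E[k]$. All positive entries are at least a constant $a\in(0,1)$.
\item[(B2)] Every delay is finite.
\end{enumerate}
\end{assum}
The weights $1/(1+\mathcal D_j^+[k])$ satisfy (B1) with $a=1/n$. For $\sigma>0$ put
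\[
\kappa=\frac{2\sigma+1}{\sigma+1}\in(1,2),\qquad\theta=\frac{\kappa}{\kappa+1}=\frac{2\sigma+1}{3\sigma+2},
\]
and consider the condition
\begin{equation}\label{eq:avg}
\sup_L\frac1L\sum_{k=1}^L\big(Q[k]+b[k]^\sigma\big)<\infty .
\end{equation}
For example, $\sigma=1$ gives $\theta=3/5$. The sum defining $M(L)$ now runs over all ordered pairs of distinct nodes.

\begin{theorem}\label{th:switch}
Let $\sigma>0$.
\begin{enumerate}
\item[(i)] Assume (B1), (B2) and \eqref{eq:avg}. If $\liminf_L\bar\tau[L]/L^\theta=0$, average consensus is reached for every $y_0$. If $b[k]$ is bounded, $\theta$ may be replaced by $2/3$.
\item[(ii)] Let $\mathcal G$ be strongly connected, $y_0$ nonconstant and $\epsilon>0$. There are subgraphs $\mathcal G[k]$ of $\mathcal G$, with weights $1/(1+\mathcal D_j^+[k])$, and finite delays such that \eqref{eq:avg} holds, $\limsup_L\bar\tau[L]/L^\theta\le\epsilon$, and average consensus is not reached.
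\item[(iii)] Assume (B1) and (B2), and let the matrices and delays be jointly stationary. If $\sup_k\mathbb E\,b[k]^\sigma<\infty$ and $\liminf_LM(L)/\ln L=0$, then almost surely average consensus is reached for every $y_0$.
\end{enumerate}
\end{theorem}

The augmented digraph, the three facts about carriers and Lemma~\ref{l:hit} carry over unchanged. In Lemma~\ref{l:light}, the fixed topology was used only to show that a stalled reachable set creates a large load. The next lemma replaces that step.

\begin{lem}\label{l:stall}
Let $\mathcal S$ be a nonempty proper subset of $\mathcal V$. Suppose that no message sent from $\mathcal S$ to its complement during $[t,t+h)$ lands by time $t+h$. Then
\[
\sum_{k=t+1}^{t+h}\big(Q[k]+b[k]^\sigma\big)\ge c_0h^\kappa,\qquad c_0=\frac{2^{-2\sigma-1}}{\sigma+1}.
\]
If $b[k]\le B$ for all $k$, the sum is also at least $h^2/(4B)$.
\end{lem}

\begin{proof}
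Call a time \emph{crossing} if some link leaves $\mathcal S$ at that time. Let $h'=\lceil h/2\rceil$, and let $J$ be the number of crossing times in $[t,t+h')$. Each of them gives a message that is in transit throughout $[t+h',t+h]$, so
\begin{equation}\label{eq:cross}
\sum_{k=t+1}^{t+h}Q[k]\ge Jh/2 .
\end{equation}
For $k\in(t,t+h']$, let $k^-$ be the last crossing time in $[t,k)$, or $t$ if there is none. Then $b[k]\ge k-k^-$. So $(t,t+h']$ splits into at most $J+1$ intervals, on each of which the successive values of $b$ are at least $1,2,3,\dots$. By convexity,
\begin{equation}\label{eq:gaps}
\sum_{k=t+1}^{t+h'}b[k]^\sigma\ge\frac{(h/2)^{\sigma+1}}{(\sigma+1)(J+1)^\sigma}.
\end{equation}
If $J\ge h^{\sigma/(\sigma+1)}$, the first claim follows from \eqref{eq:cross}. Otherwise $J+1\le2h^{\sigma/(\sigma+1)}$, and it follows from \eqref{eq:gaps}.

If $b[k]\le B$, each of the intervals has length at most $B$, so $J+1\ge h/(2B)$. By \eqref{eq:cross} and $b[k]\ge1$, the sum is at least $(J+1)h/2\ge h^2/(4B)$.
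\end{proof}

From now on, the load of an interval is the sum of $Q[k]+b[k]^\sigma$ over it, and a window of length $nh$ is light if its load is less than $c_0h^\kappa$. Then Lemma~\ref{l:light} holds as stated. Indeed, the time $k_0$ in its proof exists because $c_0h^\kappa\le h^2$, and Lemma~\ref{l:stall} rules out a stalled reachable set.

\begin{proof}[Proof of Theorem~\ref{th:switch}]
(i) Let $A\ge1$ bound the averages in \eqref{eq:avg}, and let $T=\bar\tau[L]$. Choose an integer $h$ with $8Anh\le c_0h^\kappa$. Let $U$ be the least multiple of $nh$ with $U\ge T$, and let $H=\lceil(8AU/c_0)^{1/\kappa}\rceil$. Then $8AU\le c_0H^\kappa$. Also $nH\le U$, because $U/n$ is an integer and $c_0(U/n)^\kappa\ge c_0h^{\kappa-1}U/n\ge8AU$.

These three inequalities replace \eqref{eq:choices}, and the derivation of \eqref{eq:core} is unchanged. For $L\ge2U$ it gives
\[
\Delta[L]\le\Delta[0]\exp\big(C'T^{1/\kappa}-c'L/T\big),
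\]
with positive constants that do not depend on $L$ or $T$. The exponent tends to $-\infty$ along any sequence on which $T=o(L^{\kappa/(\kappa+1)})$. If $b[k]\le B$, the same argument applies with $\kappa$ replaced by $2$ and $c_0$ by $1/(4B)$.

(ii) Use the construction in the proof of Theorem~\ref{th:main}(ii), with $a=1/n$, $\rho=1-a$, and $r^\kappa$ in place of $r^2$ in \eqref{eq:times}. Make one further change: during $[t_r-R_r,t_r)$, the links into $v_{j_r}$ are present only at multiples of $d_r=\lceil r^{1/(\sigma+1)}\rceil$. No other link is removed. Node $v_{j_r}$ keeps its out-going links, so its self-weight is at most $\rho$. The proof that consensus fails is thus the same.

In round $r$, the held messages have total delay at most $n(R_r/d_r+1)R_r=O(r^\kappa)$. We have $b[k]\le d_r$ on $(t_r-R_r,t_r]$, and $b[k]=1$ on the rest of $(t_{r-1},t_r]$. Since $R_rd_r^\sigma=O(r^\kappa)$, the load of $(t_{r-1},t_r]$ is $O(r^\kappa)$. As $t_r\sim\eta r^{\kappa+1}/(\kappa+1)$, condition \eqref{eq:avg} holds and
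\[
\limsup_L\bar\tau[L]/L^\theta\le(\kappa+1)^\theta\eta^{1-\theta}.
\]
This is at most $\epsilon$ for small $\eta$.

(iii) Follow the proof of Theorem~\ref{th:stat}(i), now with $0<\gamma<1-1/\kappa$. Two estimates need to be adapted.

First, let $\Lambda$ be the load of $(0,L]$. Taking $H=\lfloor(\Lambda/c_0)^{1/\kappa}\rfloor+1$ in the proof of Proposition~\ref{p:uneven} gives that proposition with $\Lambda^{1/\kappa}$ in place of the square root, and with a constant that also depends on $\sigma$. With probability tending to one, $Q[L]\le\ln^2L$ and $\Lambda\le L\ln^2L$. On this event, $J_L=O(L^{\gamma+1/\kappa}\ln^4L)=o(L)$.

Second, we show that the left side of \eqref{eq:ztypical} still tends to zero. For each nonempty proper set $\mathcal S$, the crossing times have a limiting frequency, by Birkhoff's ergodic theorem. On the invariant event where this frequency is zero, there is almost surely no crossing time at all, and then $b[k]=k$ for every $k$. The moment assumption gives this event probability zero.

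Fix $\alpha\in(0,1)$. By \eqref{eq:cross}, the proof of Lemma~\ref{l:light} applies to the window $(s,s+nh]$ whenever both of the following hold:
\begin{itemize}
\item the sum of $Q[k]$ over the window is less than $\alpha h^2/2$;
\item for every $\mathcal S$ and every $t\in\{s+h,\dots,s+(n-1)h\}$, the interval $[t,t+\lceil h/2\rceil)$ contains at least $\alpha h$ crossing times.
\end{itemize}
For $s+nh\le L$, the first condition fails with probability at most $2nM(L)/(\alpha h)\to0$. The probability that the second fails does not depend on $s$. Since the limiting frequencies are positive, its upper limit as $h\to\infty$ tends to zero with $\alpha$. Letting $L\to\infty$ and then $\alpha\to0$ proves the claim.

As before, almost surely no site is uneven. Every $\mathcal S$ has a crossing time, so the augmented digraph is connected when directions are ignored. The argument with Martin kernels then completes the proof.
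\end{proof}

\section{CONCLUSIONS}\label{s:concl}

Ratio consensus needs no uniform bound on the delays. On a fixed strongly connected digraph with no lost messages, delays that are bounded on average may grow as $o(k^{2/3})$, and stationary delays may have tail $o(1/t)$. In neither statement can $o$ be replaced by $O$. When the connectivity time is also controlled only on average, the sharp growth exponent lies between $1/2$ and $2/3$ and depends on the moment assumed. We have not optimized the dependence of the constants on the network, and the exact coefficient of $A$ in the exponent of Theorem~\ref{th:time} remains to be found.

\end{document}
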